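# The Optimal Number of Anchors for Extracting a Weak Common Component from Partially Observed Product Views

Claude

*Autonomous unpublished manuscript*

## Abstract

When aligned measurements from two sensors are scarce, one would like unaligned measurements to replace them. ADM+ is a diffusion method designed for this purpose, and its dependence on the number of aligned samples (anchors) and on the strength of the common component was left open. We study both questions in a product model. The common variable has a fixed bounded law and amplitude $\delta$. Each view adds, in orthogonal directions, an independent nuisance variable of norm at most one and arbitrary dimension. Unaligned samples come from the first view only. We show that the minimax number of anchors is of order $\delta^{-4/3}\log^{1/3}(1/\delta)$, and that a polynomial-time algorithm attains it given polynomially many unaligned samples. Without unaligned samples, order $\delta^{-2}$ anchors are necessary. For a uniform common rotation angle, we also determine the total number of samples up to a factor $\log^2(1/\delta)$. Finally, we give an example with eight nuisance angles per view on which ADM+ has threshold $\delta^{-8}$. This holds when most samples are unaligned, and no deterministic choice of bounded kernel scales lowers it.

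## 1 Introduction

Two sensors that observe the same system record a shared signal, together with much that is private to each. Alternating diffusion (Lederman & Talmon, 2018; Talmon & Wu, 2019) isolates the shared signal by composing random walks built on the two views. It requires every sample to be seen by both sensors. Weiss et al. (2026) removed this requirement with ADM+, which embeds $N$ samples of the first view when only $M$ of them, the anchors, have a partner in the second. In their image experiment, accuracy deteriorates as anchors are removed and as the common object shrinks. They list a theory of each effect as an open problem.

In this work, we determine how the two effects trade off in a product model that idealizes that experiment. Write $\delta$ for the amplitude of the common component relative to the nuisance, and set

$$M_\delta=\delta^{-4/3}\log^{1/3}(1/\delta).$$

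Our results on the number of anchors are as follows.

| Method | Setting | Anchors |
|---|---|---|
| ADM+ | At least eight nuisance angles per view, $N/M\to\infty$, bounded deterministic kernel scales | threshold $\delta^{-8}$ |
| Any method that fits on the anchors and then interpolates | Worst-case nuisance | at least order $\delta^{-2}$ |
| The best method | Worst-case nuisance, polynomially many unaligned samples | order $M_\delta$ |

Thus unaligned samples reduce the need for alignment by a polynomial factor, as the design of ADM+ anticipates. ADM+ does not realize this gain. In the worst case its exponent can be divided by at least six, down to $4/3$, and no method goes lower.

The gain comes from a division of labor. Unaligned samples cannot tell which part of the first view is common, but they can reduce the possibilities to a list of polynomial length. The anchors then only have to choose from the list. This takes far fewer samples than learning a predictor from the second view.

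The paper is organized as follows. Sec. 2 reviews related work, Sec. 3 defines the model, and Sec. 4 recalls ADM+ and some probabilistic tools. Sec. 5 describes the algorithm, Sec. 6 states the theorems, and Sec. 7 concludes. The proofs are in Appendices A–D.

## 2 Related Work

The closest analyses of signal strength in diffusion-based fusion assume full alignment. Ding & Wu (2024) describe the eigenvalues of alternating diffusion under high-dimensional noise. Katz et al. (2025) model the views as isometric embeddings of product manifolds and measure the ratio of common to view-specific information. Our model is a Euclidean version of theirs. Neither work gives a minimax bound on alignment.

For linear two-view models in high dimensions, recovery thresholds are known with complete pairs (Keup & Zdeborová, 2024; Du et al., 2026) and for partial least squares with missing data (Gjølbye et al., 2026). Tran & Li (2026) quantify when unpaired observations reduce the variance of estimated canonical directions. Other methods seek shared components from unpaired samples of both views (Timilsina et al., 2024; Ben-Ari et al., 2026). Here the second view is seen only at the anchors. To our knowledge, the rate $M_\delta$ is new.

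We borrow several ideas. Dicker (2014) and Kong & Valiant (2018) use quadratic statistics to detect predictability from too few samples to learn a predictor. With $n=\delta^{-2}$, our rate is $n^{2/3}$ up to a logarithm, as in closeness testing of discrete distributions (Batu et al., 2013). Our resolvent plays the role of the flattening step used there by Diakonikolas & Kane (2016). Separating independent components with a reweighted covariance is due to Yeredor (2000) and Goyal et al. (2014). Lemma 4 adapts the rank argument of Alon (2009).

## 3 Problem Formulation

Fix a law $\nu$ on the unit ball of $\mathbb R^d$ with mean zero and covariance $\Sigma\succ0$. For example, $\nu$ may be any density on a centered and scaled compact manifold that spans $\mathbb R^d$. Let $X\sim\nu$, $Y$ and $Z$ be independent, where $Y$ and $Z$ lie in the unit balls of Euclidean spaces of any finite dimension. The views are

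$$s^{(1)}=U_1(\delta X,\,Y),\qquad s^{(2)}=U_2(\delta X,\,Z),\tag{1}$$

with $U_1,U_2$ orthogonal. An *instance* consists of the laws of $Y,Z$ and the matrices $U_1,U_2$, all unknown. The parameters $\nu$ and $\delta$ are known. Objects that occupy disjoint regions of an image give this orthogonal structure, and $\delta$ models the size of the common object.

From $N=M+L$ independent triplets $(x_i,y_i,z_i)$, we observe $s_i^{(1)}$ for $i\le N$ and $s_i^{(2)}$ for $i\le M$. An estimator outputs $\Phi(1),\dots,\Phi(N)\in\mathbb R^d$. Its error is

$$\operatorname{err}(\Phi)=\min_{O\in O(d)}\frac1{N\operatorname{tr}\Sigma}\sum_{i=1}^N|\Phi(i)-Ox_i|^2 .$$

This is a special case of the model of Weiss et al. (2026), who allow general observation maps, conditionally independent nuisances and biased anchors. Our upper bounds use the extra structure.

Throughout, $n=\delta^{-2}$ and limits are taken as $\delta\to0$. Constants $c,C>0$ may depend on $\nu$, but not on the instance. For $v=U_1(v_X,v_Y)$, we call $v_X$ and $v_Y$ the two parts of $v$. Empirical means are denoted by $\hat{\mathbb E}$.

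## 4 Preliminaries

### 4.1 ADM+

Let $k_\ell(s,s')=\exp(-|s-s'|^2/\epsilon_\ell)$. Let $P_1\in\mathbb R^{M\times N}$ be the row-normalized first-view kernel matrix between the anchors and all samples. Let $P_2\in\mathbb R^{M\times M}$ be the row-normalized second-view kernel matrix on the anchors. ADM+ computes the SVD of the transpose of

$$B=P_2P_1 .$$

Its coordinates are the right singular vectors $u_2,u_3,\dots\in\mathbb R^N$ of $B$, weighted by a fixed power of the singular values.

### 4.2 Probabilistic Tools

Fano's inequality states that for probability measures $\mathsf P,\mathsf Q$ and an event $E$,

$$\mathsf P(E)\le\frac{\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2}{\log(1/\mathsf Q(E))}.\tag{2}$$

We use the Hanson–Wright inequality (Rudelson & Vershynin, 2013) in the following form. Suppose $v\in\mathbb R^m$ has independent centered coordinates bounded by 2, and $\|R\|\le1$. Then with probability at least $1-2e^{-u}$,

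$$|v^\top Rv-\mathbb E v^\top Rv|\le C(\sqrt{mu}+u).\tag{3}$$

Two further facts are in Ledoux & Talagrand (1991). For $r$ independent copies of $w$ with $|w|^2\le2n$ and a Lipschitz function $\varphi$, symmetrization and contraction give

$$\mathbb E\sup_{|v|\le2}|\hat{\mathbb E}\varphi(v\cdot w)-\mathbb E\varphi(v\cdot w)|\le C\operatorname{Lip}(\varphi)\sqrt{n/r}.\tag{4}$$

Sudakov's inequality states that an $\alpha$-separated Euclidean set of Gaussian width $\omega$ has at most $\exp(C\omega^2/\alpha^2)$ points.

## 5 Proposed Method

### 5.1 Scoring a Candidate

Let $f$ be a function of the first view with values in $[-1,1]$. To remove means, we take differences of $2m$ anchors. For $i\le m$, set

$$f_i=\tfrac12\big(f(s^{(1)}_{2i})-f(s^{(1)}_{2i-1})\big),\qquad \tilde s_i=\tfrac12\big(s^{(2)}_{2i}-s^{(2)}_{2i-1}\big).$$

Let $G_{ij}=\tilde s_i\cdot\tilde s_j$ and define

$$\operatorname{score}(f)=-\sum_{i\ne j}f_if_j\,[(I+G)^{-1}]_{ij}.\tag{5}$$

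The resolvent suppresses the strong nuisance directions of the second view. A candidate that is correlated with $X$ scores about $\delta^2m^2$. The fluctuations over $K$ candidates are of order $\sqrt{m\log K}$. For polynomial $K$, these balance at $m\asymp M_\delta$.

### 5.2 Proposed Algorithm

Independent components remain independent under exponential reweighting. A random reweighting also gives them different variances, so an eigendecomposition separates them.

> **Algorithm 1**
>
> **Require:** the data, $\delta$, $d$, and a constant $A$.
>
> 1. Draw $t\sim\mathcal N(0,I)$. Compute the covariance $\hat H$ of the $L$ unaligned samples under weights proportional to $e^{t\cdot s}$.
> 2. Take the $\lceil\delta^{-3}\rceil$ leading unit eigenvectors $v$ of $\hat H$, or all of them if there are fewer. Let $f_v(s)$ be $v\cdot s/\delta$ clipped to $[-1,1]$.
> 3. Compute $\operatorname{score}(f_v)$ with $m=\lceil AM_\delta\rceil$. Let $v_1,\dots,v_d$ have the highest scores.
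> 4. Output $\Phi(i)=\delta^{-1}(v_1\cdot s_i^{(1)},\dots,v_d\cdot s_i^{(1)})$.

The running time is polynomial in $N$ and the ambient dimensions.

## 6 Theoretical Analysis

### 6.1 Lower Bound

**Theorem 1.** *There are $c,\delta_0,N_0>0$, depending on $\nu$, with the following property. Suppose $\delta<\delta_0$, $N\ge N_0$, and*

$$M\le cM_\delta\qquad\text{or}\qquad N\le c\delta^{-2}.$$

*Then for every estimator there is an instance on which $\mathbb P(\operatorname{err}\le1/8)\le1/2$.*

The bound on $M$ holds however many unaligned samples are available. The dimensions of the hard instances grow with $1/\delta$.

The bound on $N$ also limits interpolation methods, such as NCCA with the Nyström extension (Michaeli et al., 2016). Suppose a map fitted on $M=o(\delta^{-2})$ anchors has out-of-sample mean squared error at most $\operatorname{tr}\Sigma/16$, up to an orthogonal matrix, with probability $3/4$ on every instance. Project its values onto the unit ball and apply it to $N=\lfloor c\delta^{-2}\rfloor$ samples. The anchors are a vanishing fraction of these, so the law of large numbers contradicts Theorem 1.

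### 6.2 Matching Upper Bounds

**Theorem 2.** *There are $A,\beta>0$, depending on $\nu$, such that if $M\ge3AM_\delta$ and $L\ge\delta^{-\beta}$, then Algorithm 1 has $\operatorname{err}\le\delta$ with probability tending to one, uniformly over instances.*

Theorems 1 and 2 determine the number of anchors up to a constant factor. The exponent $\beta$ is not optimized. For a rotation angle, an inefficient estimator nearly matches both bounds of Theorem 1 at once.

**Theorem 3.** *Let $\nu$ be uniform on the unit circle. For every $\eta>0$ there are $A'>0$ and an estimator such that, if*

$$M\ge A'M_\delta\qquad\text{and}\qquad L\ge A'\delta^{-2}\log^2(1/\delta),$$

*then $\operatorname{err}\le\eta$ with probability tending to one, uniformly over instances.*

Hence about $\delta^{-2}$ samples are needed in total, and only a fraction of about $\delta^{2/3}$ of them must be aligned.

### 6.3 The Threshold of ADM+

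Consider the following version of the rotating-characters experiment. The variable $X$ is uniform on the unit circle $S^1$. Each of $Y$ and $Z$ is uniform on the torus $(a^{-1/2}S^1)^a$, for a fixed integer $a\ge1$.

**Theorem 4.** *On this instance, let $\delta\to0$, $M\to\infty$ and $N/M\to\infty$.*

*(i) Suppose $M\delta^{\min(a,8)}\to0$. Let $\epsilon_1,\epsilon_2$ be any bounded deterministic sequences of kernel scales. Then for every bounded measurable $h$ on $S^1$ with mean zero,*

$$N^{-1/2}\sum_iu_2(i)h(x_i)\to0\quad\text{in probability},$$

*where $u_2$ has unit Euclidean norm. Every linear image of the planar embedding $(u_2,u_3)$ has error at least $1/2-o_P(1)$.*

*(ii) Suppose $M\delta^8\to\infty$ and $\epsilon_1=\epsilon_2=1$. Then a scalar multiple of the planar ADM+ embedding has error tending to zero in probability.*

At fixed scales, each diffusion step shrinks the common coordinate by a factor of order $\delta^2$. The resulting singular value $\delta^4$ competes with accidental nuisance correlations of size $M^{-1/2}$. Narrower kernels amplify both, and for $a\ge8$ they gain nothing. For every $a\ge2$, ADM+ needs polynomially more anchors than Algorithm 1. We claim no separation for $a=1$.

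## 7 Conclusions

In the product model (1), a common component of amplitude $\delta$ costs order $\delta^{-4/3}\log^{1/3}(1/\delta)$ anchors in the worst case, given enough unaligned samples of one view. Interpolation costs at least order $\delta^{-2}$, and ADM+ can cost $\delta^{-8}$.

Several questions remain. We do not know whether a polynomial-time method can match the total sample size of Theorem 3, or whether its factor $\log^2(1/\delta)$ is needed. The upper bounds do not cover biased anchors, dependence between the common and nuisance variables, or noise along the common directions.

## A Proof of the Lower Bound

### A.1 Perturbing a Gram Matrix

**Lemma 1.** *Let $q\ge2m+6$, and let $W$ be the Gram matrix of $m$ independent $\mathcal N(0,I_q/(4q))$ vectors. For every fixed $\Delta\succeq0$, the laws of $W+\Delta$ and $W$ satisfy*

$$\mathrm{KL}(W+\Delta\,\|\,W)\le8q(\operatorname{tr}\Delta)^2.$$

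*Proof.* Put $\sigma^2=1/(4q)$ and $k=q-m-1$. The density of $W$ is proportional to $(\det W)^{k/2}e^{-\operatorname{tr}W/(2\sigma^2)}$, and $(e^\top W^{-1}e)^{-1}\sim\sigma^2\chi^2_{k+2}$ for unit $e$ (Muirhead, 1982, Ch. 3).

Let $T=\operatorname{tr}(W^{-1}\Delta)$. Diagonalizing $\Delta$ and using the triangle inequality in $L^2$ gives

$$\mathbb ET=\frac{\operatorname{tr}\Delta}{\sigma^2k},\qquad \mathbb ET^2\le\frac{(\operatorname{tr}\Delta)^2}{\sigma^4k(k-2)}.$$

The eigenvalues of $W^{-1}\Delta$ are nonnegative, so $\log\det(I+W^{-1}\Delta)\ge T-T^2/2$. Therefore

$$\mathrm{KL}=\frac{\operatorname{tr}\Delta}{2\sigma^2}-\frac k2\,\mathbb E\log\det(I+W^{-1}\Delta)\le\frac k4\,\mathbb ET^2\le\frac{4q^2(\operatorname{tr}\Delta)^2}{k-2}.$$

Finally, $k-2\ge q/2$. ∎

### A.2 Proof of Theorem 1

*Proof.* We begin with two observations. First, for a fixed embedding $\Phi$,

$$\mathbb P(\operatorname{err}(\Phi)\le1/2)\le Ce^{-c_1N}.\tag{6}$$

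Indeed, projecting $\Phi(i)$ onto the unit ball can only reduce the error. For fixed $O$, the terms $|\Phi(i)-Ox_i|^2$ are then independent, lie in $[0,4]$, and have mean at least $\operatorname{tr}\Sigma$. Hoeffding's inequality on a finite net of $O(d)$ gives (6).

Second, suppose $U_\ell$ is Haar distributed. Given their Gram matrix, the samples of view $\ell$ are uniformly rotated and carry no further information about the latent variables. The estimator can therefore be regarded as a randomized function of that Gram matrix and the remaining data.

We use Gaussian nuisances $\mathcal N(0,I_q/(4q))$, with $q\to\infty$ and at most $2q$ relevant draws. Conditioning them on the unit ball produces valid instances and changes probabilities by at most $2q\,\mathbb P(\chi_q^2>4q)=o(1)$. It suffices to bound the probability of $E=\{\operatorname{err}\le1/8\}$ by $1/4$ under a random instance.

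*The case $N\le cn$.* Give the estimator all $N$ pairs. Let $Y,Z$ be Gaussian with $q=2\lceil cn\rceil+6\le3cn$, and let $U_1,U_2$ be independent and Haar distributed. The Gram matrices are $W_\ell+\Delta$, where $\Delta_{ij}=\delta^2x_i\cdot x_j$ and $\operatorname{tr}\Delta\le\delta^2N$.

Let $\mathsf P$ be their joint law with $(x_i)$, and let $\mathsf Q$ be the same law with $\Delta$ omitted. Lemma 1 gives

$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le16q\delta^4N^2\le48c^2N.$$

Under $\mathsf Q$, the output is independent of $(x_i)$, so (6) bounds $\mathsf Q(E)$. By (2), $\mathsf P(E)\le1/4$ when $c$ is small and $N_0$ is large.

*The case $N>cn$ and $M\le cM_\delta$.* Let $J=\lfloor n\rfloor$. Let the first view be $\delta(X^1,\dots,X^J)$, with independent $X^j\sim\nu$. The common variable is $X^j$ for a uniformly random index $j$. The other blocks form $Y$ and have total norm at most one. Let $Z$ be Gaussian with $q=2\lceil cM_\delta\rceil+6\le3cM_\delta$, and let $U_2$ be Haar distributed.

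Define $\mathsf Q$ by omitting the common term from the second Gram matrix. Then

$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le8q\delta^4M^2\le24c^3\log(1/\delta).$$

Under $\mathsf Q$, the index $j$ is independent of the first view and the output. If an embedding has error at most $1/8$ for two blocks, the triangle inequality shows that one block has error at most $1/2$ for the other. By (6),

$$\mathsf Q(E)\le1/J+CJ^2e^{-c_1cn}\le2/J.$$

Now (2) gives $\mathsf P(E)\le1/4$ for small $c$ and $\delta$. ∎

## B Analysis of Algorithm 1

### B.1 The Score

**Lemma 2.** *For all $\alpha,\beta>0$ there is $A>0$ with the following property. Let $\mathcal F$ be a set of at most $\delta^{-\beta}$ functions with values in $[-1,1]$, independent of the anchors, and let $m=\lceil AM_\delta\rceil$. With probability tending to one, uniformly over instances, there is $\gamma>0$ such that*

$$\Big|\gamma^{-1}\operatorname{score}(f)-\big|\mathbb E[Xf(s^{(1)})]\big|^2\Big|\le\alpha\qquad\text{for all }f\in\mathcal F.$$

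*Proof.* Let $\Xi\in\mathbb R^{m\times d}$ have rows $(x_{2i}-x_{2i-1})/2$. Let $W$ be the Gram matrix of the vectors $(z_{2i}-z_{2i-1})/2$, so that $G=W+\delta^2\Xi\Xi^\top$.

Put $R=(I+W)^{-1}$. Then $0\preceq R\preceq I$. Since $\operatorname{tr}W\le m$, Jensen's inequality gives $\operatorname{tr}R\ge m/2$. Moreover, $R$ is independent of $\Xi$ and of the vector $\mathbf f=(f_i)$. Woodbury's identity gives

$$(I+G)^{-1}=R-\delta^2R\Xi\,\Gamma\,\Xi^\top R,\qquad\Gamma=(I+\delta^2\Xi^\top R\Xi)^{-1}=I+O(\delta^2m).$$

The subtracted matrix is positive semidefinite with trace at most $\delta^2m$. Writing $g=\Xi^\top R\mathbf f$, we obtain

$$\operatorname{score}(f)=\delta^2g^\top\Gamma g-\sum_{i\ne j}R_{ij}f_if_j+O(\delta^2m).$$

Condition on $R$. Apply (3) to $\mathbf f$ with the off-diagonal part of $R$, and to $\xi\pm\mathbf f$ with $R$, for each column $\xi$ of $\Xi$. Take $u=(\beta+1)\log(1/\delta)$ and set $\omega=\sqrt{m\log(1/\delta)}$. By polarization and a union bound, with probability $1-O(\delta)$, every $f\in\mathcal F$ satisfies

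$$\sum_{i\ne j}R_{ij}f_if_j=O(\omega),\qquad g=\tfrac12(\operatorname{tr}R)\,\mathbb E[Xf]+O(\omega).$$

The constants do not depend on $A$. Set $\gamma=\delta^2(\operatorname{tr}R)^2/4\ge\delta^2m^2/16$. The error in the statement is

$$O\Big(\delta^2m+\frac\omega m+\frac{\omega+\delta^2m}{\delta^2m^2}\Big)=O(A^{-3/2})+o(1).$$

Choose $A$ large. ∎

### B.2 Separating the Spectra

Let $\Sigma(u)$ be the covariance of $X$ under the weight $e^{u\cdot x}$. Let $\lambda_0$ be the least eigenvalue of $\Sigma=\Sigma(0)$, and set $\mathcal I=[\lambda_0/2,2]$.

**Lemma 3.** *There is an integer $k\ge1$ such that, for $t_X\sim\mathcal N(0,I_d)$, all $\lambda\in\mathcal I$ and small $\delta$,*

$$\mathbb P\big(\operatorname{dist}(\lambda,\operatorname{spec}\Sigma(\delta t_X))\le\delta^{4k}\big)\le C\delta^3.$$

*Proof.* The function $g_\lambda(u)=\det(\Sigma(u)-\lambda I)$ is real analytic on $\mathbb R^d$. Let $x_*$ be a point of largest norm in the support of $\nu$. It is the unique maximizer of $x_*\cdot x$ on the support, so $\Sigma(rx_*)\to0$ as $r\to\infty$. Hence $g_\lambda$ is not identically zero, and $\partial_e^jg_\lambda(0)\ne0$ for some $j\ge0$ and unit vector $e$.

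By continuity and compactness of $\mathcal I$, there are $k,c,r_0$ such that for every $\lambda\in\mathcal I$, some $j\le k$ and some $e$ satisfy $|\partial_e^jg_\lambda|\ge c$ on the ball $|u|\le r_0$.

The event in the statement implies $|g_\lambda(\delta t_X)|\le2^d\delta^{4k}$. If $j=0$, this is impossible in the ball for small $\delta$. Otherwise, we use the sublevel estimate of Carbery et al. (1999): if $|\varphi^{(j)}|\ge c$ on an interval, then $\{|\varphi|\le r\}$ has length at most $C_j(r/c)^{1/j}$.

On each line parallel to $e$, the event thus occupies length $O(\delta^4)$ within the ball. The conditional density of $\delta t_X$ on that line is at most $1/\delta$. Finally, $\mathbb P(|\delta t_X|>r_0)=O(\delta^3)$. ∎

### B.3 Proof of Theorem 2

*Proof.* We may take $U_1=I$. By independence, the population version of $\hat H$ is

$$H=\operatorname{diag}\big(\delta^2\Sigma(\delta t_X),\,H_Y(t_Y)\big),\qquad\operatorname{tr}H_Y\le1 .$$

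The matrix $H_Y/\delta^2$ has at most $2n/\lambda_0$ eigenvalues in $\mathcal I$, and it is independent of $t_X$. With probability tending to one, $\operatorname{spec}\Sigma(\delta t_X)\subset[3\lambda_0/4,1]$. By Lemma 3 and a union bound, with probability tending to one, the spectra of the two blocks are at least $\delta^{4k+2}$ apart.

Since $|s|^2\le2$, we have $\mathbb Ee^{2t\cdot s}\le e^4$. The empirical means of $e^{t\cdot s}(1,s,ss^\top)$ are therefore within $O_P(L^{-1/2})$ of their means given $t$, in Euclidean and Frobenius norm. The normalizing constant is at least $e^{t\cdot\mathbb Es}$, whose inverse is $O_P(1)$. With $\beta=8k+8$, we get $\|\hat H-H\|=O_P(\delta^{4k+4})$.

By Weyl's inequality, exactly $d$ eigenvalues of $\hat H$ lie within this distance of the spectrum of the first block. The others lie within this distance of the spectrum of the second. An eigenpair $(\lambda,v)$ of $\hat H$ satisfies $|(H-\lambda)v|\le\|\hat H-H\|$. Hence, uniformly in $v$:

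- the first $d$ eigenvectors have $|v_Y|=O_P(\delta^2)$;
- all others have $|v_X|=O_P(\delta^2)$.

The first $d$ eigenvalues are of order $\delta^2$ and $\operatorname{tr}\hat H\le2$, so step 2 includes their eigenvectors. For these, $f_v=v_X\cdot X+O_P(\delta)$, and $|\mathbb EXf_v|^2\ge\lambda_0^2/2$ with probability tending to one. Every other $f_v$ is within $O_P(\delta^2)$ of a function of $Y$, so $|\mathbb EXf_v|=o_P(1)$.

Lemma 2 with $\alpha=\lambda_0^2/8$ shows that step 3 selects the first $d$ eigenvectors. Their $X$-parts form a matrix within $O_P(\delta^4)$ of an orthogonal one. Thus $\operatorname{err}=O_P(\delta^2)$. ∎

## C Nearly Optimal Total Sample Size

To prove Theorem 3, we start with an exponentially long list and repeatedly halve the logarithm of its length. Each round creates an approximately biorthogonal system, whose size is bounded by the following lemma.

### C.1 A Counting Lemma

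**Lemma 4.** *Let $n\ge2$, and let $S\succeq0$ have trace at most $2n$. For $k\le K$, let $a_k=S^{1/2}f_k$ with $|f_k|\le1$, and let $b_k^\top(I+S)b_k\le2$. Suppose*

$$a_k\cdot b_k\ge1/4,\qquad|a_l\cdot b_k|\le\tau\quad(l\ne k),$$

*where $\tau>0$ is below a small absolute constant. Then $\log K\le C(1+n\tau^2)\log n$.*

*Proof.* Set $T=S^{1/2}(I+S)^{-1/2}$ and $g_k=(I+S)^{1/2}b_k/(a_k\cdot b_k)$. Then $|g_k|\le6$. The matrix $(f_l\cdot Tg_k)$ has unit diagonal, and its other entries are at most $4\tau$ in absolute value.

Let $p=\lceil C_0n\tau^2\rceil$, with $C_0$ a large absolute constant. For small $\tau$, we have $p\le2n$. Let $T_p$ be the restriction of $T^{\otimes p}$ to symmetric tensors. The eigenvalues $\mu_i$ of $T^2$ lie in $[0,1]$ and sum to at most $2n$. The trace of $T_p^2$ is the coefficient of $x^p$ in $\prod_i(1-x\mu_i)^{-1}$. Taking $x=p/(4n)$ gives

$$\operatorname{tr}T_p^2\le x^{-p}e^{4nx}=(4en/p)^p.$$

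So at most $r=16(400n/p)^p$ eigenvalues of $T_p$ exceed $6^{-p}/4$.

Suppose $K>2r$, and keep $K'=\lfloor2r\rfloor+1\le3r$ indices. Consider the matrix

$$E_{lk}=(f_l\cdot Tg_k)^p=f_l^{\otimes p}\cdot T_p\,g_k^{\otimes p}.$$

Splitting the spectrum of $T_p$ at $6^{-p}/4$ shows that $E$ is within $K'/4$, in nuclear norm, of a matrix of rank at most $r$. Also,

$$\|E-I\|_*\le K'^{3/2}(4\tau)^p\le K'/4,$$

because $K'(4\tau)^{2p}\le48(6400/C_0)^p\le1/16$.

Thus $I$ is within $K'/2$ of a matrix of rank at most $r$. This distance is at least $K'-r$, which contradicts $K'>2r$. Hence $K\le32(400n)^p$. ∎

### C.2 Proof of Theorem 3

*Proof.* In the analysis we take $U_1=I$. Let $w=s^{(1)}/\delta$, so that $|w|^2\le2n$. Define

$$\rho(v,v')=\mathbb E\min(1,|(v-v')\cdot w|).$$

Let $\mathcal C$ be the circle of unit vectors with zero $Y$-part, and let $e_1,e_2\in\mathcal C$ be the coordinate vectors. Write $V=v_Y\cdot Y/\delta$. Independence and the symmetry of $X$ give, in terms of Bessel functions,

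$$\begin{aligned}\mathbb E\cos(\theta v\cdot w)&=J_0(\theta|v_X|)\,\mathbb E\cos\theta V,\\ \mathbb E[X\sin(\theta v\cdot w)]&=J_1(\theta|v_X|)\frac{v_X}{|v_X|}\,\mathbb E\cos\theta V,\end{aligned}\tag{7}$$

where the second expression is zero if $v_X=0$.

Let $\theta_0\approx2.405$ be the first zero of $J_0$. It satisfies $-J_0'(\theta_0)=J_1(\theta_0)>1/2$. Fix a small $\alpha>0$ and set $\theta_\pm=\theta_0\pm\alpha$. Then $J_0\ge\alpha/2$ on $[0,\theta_-]$, $J_0(\theta_+)\le-\alpha/2$, and $J_1\ge1/2$ on $[\theta_-,\theta_+]$.

We use $1+\lceil\log_2n\rceil$ disjoint batches of unaligned samples. Each has size $L_0=\lceil A_0n\log n\rceil$, where $A_0$ depends on $\alpha$.

*Step 1: the initial list.* On the first batch, let $\mathcal V$ be the set of $v$ such that $|v|\le1$, every sample has $|v\cdot w|\le1$, and

$$\hat{\mathbb E}\cos(\theta_-v\cdot w)\ge\alpha/3,\qquad\hat{\mathbb E}\cos(\theta_+v\cdot w)\le-\alpha/3.$$

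Let $\mathcal L_0$ be a maximal subset of $\mathcal V$ that is $20\alpha$-separated in the empirical version of $\rho$. The vectors $(v\cdot w_i/\sqrt{L_0})_i$ are then $20\alpha$-separated in Euclidean distance and have Gaussian width at most $\sqrt{2n}$. Sudakov's inequality gives $\log|\mathcal L_0|\le Cn/\alpha^2$.

By (4), the following hold with probability tending to one:

- $\mathcal C\subset\mathcal V$, so there are $v^1,v^2\in\mathcal L_0$ with $\rho(v^k,e_k)\le21\alpha$.
- The points of $\mathcal L_0$ are $19\alpha$-separated in $\rho$.
- Every $v\in\mathcal L_0$ satisfies the two cosine conditions in expectation, with $\alpha/4$ in place of $\alpha/3$.
- $\mathbb E\min(1,(|v\cdot w|-1)_+)=o(1)$, uniformly on $\mathcal L_0$.

Call $v\in\mathcal L_0$ *exceptional* if $|v_X|\ge1-\alpha$. For such $v$, let $e=(v_X/|v_X|,0)\in\mathcal C$. If $|V|>3\alpha$ and $(e\cdot w)\operatorname{sign}V\ge1-\alpha$, then $|v\cdot w|\ge1+\alpha$. Given $V$, the second condition has a positive probability that depends only on $\alpha$. The last item above therefore gives $\mathbb P(|V|>3\alpha)=o(1)$, and so $\rho(v,e)\le5\alpha$.

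Distinct exceptional points thus give $9\alpha$-separated points of $\mathcal C$. There are at most $D=\lceil1/\alpha\rceil$ of them.

*Step 2: pruning.* Let the current list $\mathcal L\subset\mathcal L_0$ have $K$ elements, including $v^1$ and $v^2$. Take a fresh batch and set $\kappa=C\sqrt{\log(Kn)/L_0}=o(1)$.

With probability at least $1-1/n$, the empirical means of $\cos(\theta v\cdot w)$ and $X\sin(\theta v\cdot w)$ are within $\kappa$ of their expectations, for all $v\in\mathcal L$ and $\theta\in[\theta_-,\theta_+]$. This follows from Hoeffding's inequality on a grid of mesh $1/L_0$, since both functions are $\sqrt{2n}$-Lipschitz in $\theta$.

The empirical cosine therefore changes sign on $[\theta_-,\theta_+]$. Choose a zero $\theta_v$ and put

$$a_v=\hat{\mathbb E}[w\sin(\theta_vv\cdot w)],\qquad\tau=3\kappa/\alpha.$$

If $v$ is not exceptional, then $\theta_v|v_X|\le\theta_-$. The first identity in (7) gives $|\mathbb E\cos\theta_vV|\le2\kappa/\alpha$, and the second gives $|a_v\cdot e_k|\le\tau$. On the other hand, for $v=v^k$,

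$$a_v\cdot e_k\ge J_1(\theta_v)-63\alpha-\kappa\ge1/4.$$

Keep $v$ in the list if there is a vector $b$ such that

$$|b|\le1,\qquad\hat{\mathbb E}(b\cdot w)^2\le1,\qquad a_v\cdot b\ge1/4,$$

and $|a_{v'}\cdot b|\le\tau$ for all but at most $D$ elements $v'\in\mathcal L$. The vector $v^k$ is kept, with witness $b=e_k$.

Suppose $K_1$ elements are kept, and fix a witness for each. Each witness violates the bound $\tau$ for at most $D$ elements. By Turán's theorem, some $K_1/(2D+1)$ kept elements have no violations among themselves.

Apply Lemma 4 to them with $S=\hat{\mathbb E}ww^\top$. Its hypothesis on $a_v$ holds because $(a_v\cdot b)^2\le b^\top Sb$ for all $b$. For large $A_0$ and $n$, we get

$$\log K_1\le\log(2D+1)+C(1+n\tau^2)\log n\le\tfrac12\log K+C\log n.$$

After $\lceil\log_2n\rceil$ rounds, the list has $n^{O(1)}$ elements and still contains $v^1,v^2$, with probability tending to one.

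*Step 3: selection.* For each pair $v,v'$ in the final list, let $\zeta$ be the projection of $(v\cdot w,v'\cdot w)$ onto the unit disc. Choose the pair for which the two coordinates of $\zeta$ have the largest total score, with $m$ given by Lemma 2.

The pair $v^1,v^2$ has $\mathbb E|\zeta-X|\le C\alpha$. By Lemma 2, the chosen pair therefore satisfies

$$\|\mathbb E\zeta X^\top\|_F^2\ge1/2-C\alpha.$$

Put $\Lambda=2\mathbb E\zeta X^\top$. Then $\Lambda X$ is the $L^2$ projection of $\zeta$ onto the linear functions of $X$, and $\mathbb E|\Lambda X|^2\ge1-C\alpha$. Since $|\zeta|\le1$, both $\mathbb E|\zeta-\Lambda X|^2$ and $\mathbb E(1-|\zeta|)^2$ are $O(\alpha)$.

It follows that $\mathbb E(|\Lambda X|^2-1)^2=O(\alpha)$, and hence $\|\Lambda^\top\Lambda-I\|=O(\sqrt\alpha)$. Thus $\mathbb E|\zeta-OX|^2\le C\alpha$ for some $O\in O(2)$.

Output $\Phi(i)=\zeta(s_i^{(1)})$. For large $A'$, the samples used above form at most a fraction $\alpha$ of all samples, and each has squared error at most 4. The others are independent of $\zeta$. Hence $\operatorname{err}\le C\alpha+o_P(1)$, and we take $\alpha$ small in terms of $\eta$. ∎

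## D Analysis of ADM+

We equip $\mathbb R^M$ and $\mathbb R^N$ with the root-mean-square norm $\|\cdot\|$. This rescales the singular values $\sigma_j$ of $B$ and preserves its singular vectors. Now $P_1^*=(N/M)P_1^\top$ and $B\mathbf 1=\mathbf 1$. We write $\xi\gtrsim_P b$ if $b/\xi=O_P(1)$. Constants may depend on $a$, $h$ and the bound on the kernel scales.

### D.1 Single Operator Estimates

Put $\kappa_\ell=1/\epsilon_\ell\ge c$ and $\tau_\ell=\min(1,\kappa_\ell\delta^2)$. By homogeneity, the mean of $k_\ell(s,s')$ over $s'$ does not depend on $s$. Call it $1/\mu_\ell$. Integrating over the circles gives

$$\mu_\ell\asymp\kappa_\ell^{a/2}(1+\kappa_\ell\delta^2)^{1/2},\qquad\mathbb Ek_\ell^2\asymp1/\mu_\ell.$$

With $\bar a=\min(a,8)$, this yields

$$\tau_\ell^4\le\tau_\ell^{\bar a/2}\le C\delta^{\bar a}\mu_\ell.\tag{8}$$

Let $T_\ell f(s)=\mu_\ell\,\mathbb E[k_\ell(s,s')f(s')]$. On mean-zero functions of $x$, this is a convolution that preserves the mean and satisfies $\|T_\ell h\|_\infty\le C\tau_\ell\|h\|_\infty$. Let $\psi$ be the cosine of the first nuisance angle. It is an eigenfunction of $T_\ell$, with eigenvalue $\lambda_\ell\ge c$ that tends to one as $\kappa_\ell\to\infty$.

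**Lemma 5.** *Let $P$ be the row-normalized kernel matrix of $r\ge M$ samples of one view, and omit the index $\ell$. The following hold, also when $\delta=0$.*

1. *If $|f|\le1$, then $\mathbb E|(Pf)_1-Tf(s_1)|^2\le C\min(1,\mu/r)$.*
2. *If $g\ge0$ and $g(s,s)=0$, then $\mathbb E\sum_jP_{1j}g(s_1,s_j)\le C\mu\,\mathbb E[kg]$. Also, $\mathbb E\sum_jP_{1j}^2\le C\mu/r$.*
3. *The column sums and the operator norm of $P$ are at most $C$.*
4. *The squared Frobenius norm of the first $M$ rows is $\gtrsim_PM/(1+r/\mu)$.*
5. *If a matrix $F$ is independent of $\boldsymbol\psi=(\psi_i)_{i\le M}$, then $|F\boldsymbol\psi|\gtrsim_P\|F\|_F$.*

*Proof.* Given $s_1$, its degree $D_1$ has mean at least $r/\mu$ and variance at most $r/\mu$. Chebyshev's inequality gives $\mathbb P(D_1<r/(2\mu))\le4\mu/r$. Since $D_1\ge1$, it also gives $\mathbb E[1/D_1\mid s_1]\le6\mu/r$.

(1) The numerator $\sum_jk(s_1,s_j)(f(s_j)-Tf(s_1))$ has second moment $O(1+r/\mu)$. Divide by $D_1$ on the event $D_1\ge r/(2\mu)$, and use the bound 2 otherwise.

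(2) In the $j$th term, remove $s_j$ from the degree and use independence. For the second claim, $\sum_jP_{1j}^2\le1/D_1$.

(3) We use the covering argument of Devroye & Wagner (1980). Tile $\mathbb R^{2a+2}$ by cubes of diameter $\sqrt\epsilon$. Each sample has degree at least $1/e$ times the number of samples in its cube. A cube therefore contributes at most $e\sup k(\cdot,s_j)$ to column $j$, where the supremum is over the cube. These suprema sum to at most $C$. Schur's test bounds the norm.

(4) Chebyshev's inequality gives $\sum_jk(s_1,s_j)^2\gtrsim_P1+r/\mu$, while $D_1=O_P(1+r/\mu)$. So the squared norm of a row is $\gtrsim_P1/(1+r/\mu)$. The rows are identically distributed, and Markov's inequality gives this bound for half of them at once.

(5) We have $|J_0(t)|\le(1+ct^2)^{-1/4}$. For a unit vector $v$, the characteristic function $\prod_iJ_0(tv_i)$ of $v\cdot\boldsymbol\psi$ obeys the same bound. Esseen's inequality, $\mathbb P(|\xi|\le t)\le Ct\int_{-1/t}^{1/t}|\mathbb Ee^{iu\xi}|\,du$, gives $\mathbb P(|v\cdot\boldsymbol\psi|\le t)\le C\sqrt t$.

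The ratio $|F\boldsymbol\psi|^2/\|F\|_F^2$ is a convex combination of terms $(v_j\cdot\boldsymbol\psi)^2$. If it is at most $t^2/2$, terms of total weight at least $1/2$ are at most $t^2$. By Markov's inequality, this has probability $O(\sqrt t)$. ∎

### D.2 Proof of Theorem 4(i)

*Proof.* We show that $\|Bh\|/\sigma_2\to0$ in probability. This ratio bounds the inner product in the statement. Passing to subsequences, we may assume that $\kappa_2$, $\mu_2$ and the ratios of $\mu_1,\mu_2,M$ converge in $[0,\infty]$.

*Case 1: $\mu_1=O(M)$.* Set $\Lambda=\min(1,\max(\mu_1,\mu_2)/M)$. By (8), $\tau_1\to0$ and $\tau_1^2\tau_2^2=o(\Lambda)$. Parts 1 and 3 of Lemma 5 give

$$\|Bh\|^2=O_P\Big(\frac{\mu_1}N+\tau_1^2\min\big(1,\tfrac{\mu_2}M\big)+\tau_1^2\tau_2^2\Big)=o_P(\Lambda).$$

It remains to prove $\sigma_2^2\gtrsim_P\Lambda$.

First, for every random $g\in\mathbb R^M$ that is independent of $(y_i)$,

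$$\mathbb E\|P_1^*g\|^2\le C\,\mathbb E\|g\|^2.\tag{9}$$

Indeed, since $\tau_1\to0$, the entries of $P_1$ are within a constant factor of those of the $N\times N$ matrix $P^0$ built with $\delta=0$. By part 2, the diagonal entries of $P^0P^{0\top}$ have mean $O(\mu_1/N)$. By part 3 and exchangeability, its other entries have mean $O(1/N)$. Expanding $\|P_1^*g\|^2=(N/M^2)|P_1^\top g|^2$ gives (9), with a constant of order $1+\mu_1/M$.

In particular, $\|B^*\mathbf 1\|=O_P(1)$. Let $\Pi$ remove the mean in $\mathbb R^M$. For a unit mean-zero vector $\varphi$, we have $\langle B^*(\alpha\mathbf 1+\beta\varphi),\mathbf 1\rangle=\alpha$. Therefore

$$\|B^*(\alpha\mathbf 1+\beta\varphi)\|\ge\max\big(|\alpha|,\ |\beta|\,\|B^*\varphi\|-|\alpha|\,\|B^*\mathbf 1\|\big).$$

The min-max principle gives $\sigma_2\gtrsim_P\min(1,\|\Pi B\|)$. We now bound $\|\Pi B\|$ in two subcases.

Suppose $\mu_1=O(\mu_2)$. By parts 1 and 3,

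$$\Pi B\psi(y)=\lambda_1\Pi P_2\psi(y)+o_P(\sqrt\Lambda).$$

Since $P_2$ is independent of $(y_i)$, part 5 gives $\|\Pi P_2\psi(y)\|^2\gtrsim_P\|\Pi P_2\|_F^2/M$. If $\mu_2\to\infty$, parts 3 and 4 give

$$\|\Pi P_2\|_F^2\ge\|P_2\|_F^2-C\gtrsim_P\min(M,\mu_2).$$

If $\mu_2$ is bounded, part 1 applied to $\psi(z)$ gives $\|\Pi P_2\|_F\gtrsim_P1$. In both cases, $\|\Pi B\|^2\gtrsim_P\Lambda$.

Suppose instead that $\mu_2=o(\mu_1)$. Let $\varphi_i=\mu_2D_i\psi(z_i)/M$, where $D_i$ is the second-view degree. Then $\|\varphi\|=O_P(1)$. The entries

$$(P_2^\top\varphi)_j=\frac{\mu_2}M\sum_ik_2(s_i,s_j)\psi(z_i)$$

differ from $\lambda_2\psi(z_j)$ by $O(\mu_2/M)$ in mean square. The mean of $\varphi$ equals that of $P_2^\top\varphi$, so its second moment is also $O(\mu_2/M)$. Using part 3, we get

$$P_2^\top\Pi\varphi=\lambda_2\psi(z)+g,\qquad\mathbb E\|g\|^2\le C\mu_2/M.$$

By (9), $\|P_1^*g\|^2=o_P(\mu_1/M)$. Since $P_1$ is independent of $(z_i)$, parts 4 and 5 give

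$$\|P_1^*\psi(z)\|^2\gtrsim_P\frac N{M^2}\cdot\frac M{1+N/\mu_1}\asymp\frac{\mu_1}M.$$

Hence $\|\Pi B\|^2\gtrsim_P\Lambda$ again.

*Case 2: $\mu_1/M\to\infty$.* Since $\|Bh\|\le\|h\|_\infty$, it suffices to show $\sigma_2\to\infty$ in probability.

We have $\kappa_1^{a/2}/M\to\infty$. If $\kappa_1\delta^2\le1$, this follows from $\mu_1\asymp\kappa_1^{a/2}$. Otherwise it follows from $M\delta^{\bar a}\to0$. Choose $\varrho$ with $M\varrho^a\to0$ and $\kappa_1\varrho^2\to\infty$.

Extend $g\in[-1,1]^M$ to $\bar g\in\mathbb R^N$ as follows. Set $\bar g_j=g_i$ if $y_i$ is the anchor nearest to $y_j$ and $|y_i-y_j|\le\varrho$. Set $\bar g_j=0$ if no anchor is that close. This extension is linear and injective. Uniformly in $g$,

$$\|\bar g\|^2=O_P(M/N+M\varrho^a)=o_P(1).$$

All but an $o_P(1)$ fraction of the anchors have no other anchor within $2\varrho$ in the $y$ coordinate. By part 2, the expected mass that a row of $P_1$ places farther than $\varrho$ in this coordinate is $O(1/(\kappa_1\varrho^2))$. Hence $\sup_g\|P_1\bar g-g\|=o_P(1)$.

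Also, $\|P_2\psi(z)-\lambda_2\psi(z)\|=o_P(1)$. This follows from part 1 if $\kappa_2$ is bounded, and from part 2 with Jensen's inequality if $\kappa_2\to\infty$. So, with probability tending to one, $\|B\bar g\|\ge c$ for all $g=\alpha\mathbf 1+\beta\psi(z)$ with $|\alpha|+|\beta|=1$. On this two-dimensional space, $\|B\bar g\|/\|\bar g\|\to\infty$. Therefore $\sigma_2\to\infty$.

For the last assertion, apply the result to the two coordinates of $x$. Their total squared norm is one. The vector $u_2$ captures $o_P(1)$ of it. The vector $u_3$ captures at most the largest eigenvalue of $\hat{\mathbb E}xx^\top$, which is $1/2+o_P(1)$. ∎

### D.3 Proof of Theorem 4(ii)

*Proof.* The kernels are bounded below by a constant. The degrees, divided by $N$ or $M$ respectively, are within $O(M^{-1/2})$ of $1/\mu_\ell$ in $L^2$. Averaging over the intermediate anchor gives

$$NB_{ij}=\mu_1\mu_2\,\mathbb E'\big[k_2(s_i^{(2)},s'^{(2)})\,k_1(s'^{(1)},s_j^{(1)})\big]+O_{L^2}(M^{-1/2}),$$

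where $\mathbb E'$ is over a fresh aligned pair.

The nuisance variables integrate out. What remains is the convolution of two normalized circle kernels proportional to $e^{2\delta^2x\cdot x'}$. By Fourier expansion, it equals $1+2\lambda^2x_i\cdot x_j+O(\delta^8)$, with $\lambda\asymp\delta^2$.

The constant vector and the two coordinates of $\sqrt2\,x$ are orthonormal up to $O_P(M^{-1/2})$, in both $\mathbb R^M$ and $\mathbb R^N$. Orthonormalize them in each space. Then $B$ is within $O_P(M^{-1/2}+\delta^8)=o_P(\lambda^2)$, in Hilbert–Schmidt norm, of a rank-three operator with these singular vectors and singular values $1,\lambda^2,\lambda^2$.

By the perturbation theorems of Weyl and Wedin, $\sigma_2/\sigma_3\to1$, and the span of $u_2,u_3$ converges to the span of the coordinates of $x$. This proves the claim. ∎
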